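# Revising Monotone and Unate DNF with Queries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldsmith, Sloan, and Turán showed that monotone $m$-term DNF can be revised with $O(m^3e\log n)$ membership and equivalence queries, and two-term unate DNF with $O(e^2\log n)$ queries. Here $n$ is the number of variables and $e$ is the revision distance. We derive both theorems from one eleven-line algorithm and three short lemmas. The algorithm revises $m$-term unate DNF with $O(m^2e\log n)$ queries. It runs in polynomial time, uses proper hypotheses, and does not need to know $e$. If running time is disregarded, an independent counting argument also gives both query bounds, and it allows literals to change sign.

**Keywords:** theory revision, query learning, monotone DNF, unate DNF

## 1. Introduction

Suppose that a greenhouse opens its vents by a rule the gardener wrote down last spring:

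*Vent* := (*Hot* AND *Daytime*) OR (*Humid* AND NOT *Windy*).

After one sweltering night and one downpour, it is clear that the rule should have been

*Vent* := *Hot* OR (*Humid* AND NOT *Windy* AND NOT *Raining*).

The greenhouse may have thousands of sensors, but only two edits were needed. We would like the number of questions put to the gardener to depend mainly on the number of edits. This is the problem of *theory revision with queries*.

The principal results of Goldsmith, Sloan, and Turán (2002), cited below as GST, concern revisions that both add and delete literals. Their Theorem 11 revises monotone $m$-term DNF with $O(m^3e\log n)$ queries. Their Theorem 24 revises two-term unate DNF with $O(e^2\log n)$ queries, provided that no literal of the initial formula is negated in the target. In this paper we give a short, self-contained proof of a theorem that contains both.

### 1.1. Related work

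GST use separate algorithms for the two theorems. Both guess $e$ by doubling, and both restart when a binary search meets a "pivot" between target terms. The unate algorithm also has several cases for starting its first term, and it backtracks over the role of each positive counterexample. Later work treats Horn, read-once, and parity formulas (Goldsmith et al., 2004; Goldsmith & Sloan, 2005), as well as threshold functions and projective DNF (Szörényi, 2007). We are not aware of an earlier simplification of the DNF proofs.

Several of our ingredients are standard. Shrinking a positive example with membership queries is the basis of the monotone DNF learner of Angluin (1988). We take from GST the test that intersects a counterexample with each hypothesis term before starting a new term. Angluin, Frazier, and Pitt (1992) use such a test for Horn formulas. Trying each initial term as a guide for binary search also comes from GST. Discovering relevant variables one at a time by binary search is due to Blum, Hellerstein, and Littlestone (1995).

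The counting argument in Section 4 applies two known ideas to revision. One is halving with certificates (Hegedűs, 1995; Hellerstein et al., 1996). The other is the certificate for unate formulas of Arias et al. (2006). We prove everything that we use.

### 1.2. Overview of this paper

Section 3 proves the main result, Theorem 4: in the model of GST, $m$-term unate DNF can be revised in polynomial time with $O(m^2e\log n)$ queries. Three choices keep the proof short.

1. *We keep the positive endpoint of the binary search.* The literal found then lies in every target term that the retained instance satisfies, so pivots do not arise.
2. *We make at most one search per initial term for each counterexample.* Searches guided by the wrong initial terms are harmless, and the right one makes progress. There is no budget of edits, and hence no doubling or backtracking.
3. *We store whole instances, and change only their literals of known sign.* A missing literal is exposed by a negative counterexample, so the unate case costs one line of the algorithm.

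Section 3.4 treats the deletions-only model, and Section 4 gives the counting argument. Neither is needed for Theorem 4.

## 2. Notation

There are $n\ge2$ variables, and logarithms are to base 2. A term is a set of literals. We identify an *instance* with the set of the $n$ literals that it makes true, so $x$ satisfies a term $T$ exactly when $T\subseteq x$. To *flip* a literal of $x$ is to replace it by its negation. A DNF is *unate* if it contains no literal together with its negation, and *monotone* if it contains no negated variable. Symmetric difference is written $\triangle$.

### 2.1. Revision operators and distance

The learner is given a unate DNF $\varphi=t_1\vee\dots\vee t_m$. In the *general model*, an edit deletes a term, deletes a literal from a term, or adds a literal to a term. The *deletions-only model* omits the last operation. The *revision distance* $e$ is the least number of edits that turn $\varphi$ into a formula for the target. The target can therefore be written as

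$$f=\bigvee_{j\in J}T_j,\qquad J\subseteq\{1,\dots,m\},\qquad (m-|J|)+\sum_{j\in J}|t_j\triangle T_j|\le e. \tag{1}$$

Let $L^*$ be the set of literals occurring in $\varphi$ or in $f$. Let $r$ be the number of these that do not occur in $\varphi$, so that $r\le e$.

Except in Section 4, we assume with GST that $f$ is unate and contains the negation of no literal of $\varphi$. Equivalently, $L^*$ contains no complementary pair. We call this the *sign restriction*. It holds automatically in the monotone case.

### 2.2. Learning model

A membership query $\mathrm{MQ}(x)$ returns $f(x)$, and $x$ is called *positive* or *negative* accordingly. An equivalence query $\mathrm{EQ}(h)$ returns "Yes!" if $h\equiv f$, and otherwise an instance on which $h$ and $f$ differ.

Hypotheses must be *proper*, that is, constant or obtainable from $\varphi$ by permitted edits. In the general model, every DNF with at most $m$ terms and all literals in $L^*$ is proper. A preliminary query $\mathrm{EQ}(\varphi)$ disposes of the case $e=0$, so we assume $e\ge1$.

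## 3. Revising monotone and unate DNF

### 3.1. Description of algorithm

The only subroutine is binary search. Given a positive instance $p$ and a negative instance $q$, SEARCH$(p,q)$ considers the path from $p$ to $q$ that flips the literals of $p\setminus q$ one at a time, in any order. By bisection it finds a positive instance $y$ on the path whose successor is negative. It returns $(y,\ell)$, where $\ell$ is the literal of $y$ flipped in that step.

**Lemma 1.** SEARCH$(p,q)$ *makes at most $\lceil\log n\rceil$ membership queries. The literal $\ell$ belongs to $p\setminus q$ and to every target term satisfied by $y$.*

**Proof:** The path has at most $n$ steps, each flipping a literal of $p\setminus q$. A target term that was satisfied by $y$ and did not contain $\ell$ would also be satisfied by the successor of $y$. □

The algorithm maintains a set $L\subseteq L^*$ of literals whose sign is known. For an instance $x$ and a set $S$ of literals, let $x{\downarrow}S$ be the result of flipping all literals of $x$ that lie in $L\setminus S$. The negations of these literals are outside $L^*$. Hence, for every target term $T$,

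$$T\subseteq x{\downarrow}S\quad\Longleftrightarrow\quad T\subseteq x\ \text{ and }\ T\cap L\subseteq S. \tag{2}$$

The algorithm also stores a list $P$ of positive instances. Each entry $p$ contributes the term $p\cap L$ to the hypothesis, and carries a set $N_p$ of literals found to be necessary. An assignment to $p$ updates that entry in place and keeps $N_p$.

**Algorithm 1** REVISE$(t_1\vee\dots\vee t_m)$

```
 1: L = t_1 ∪ … ∪ t_m;  P = empty list
 2: while (x = EQ(⋁_{p∈P} (p ∩ L))) ≠ "Yes!" do
 3:    if p ∩ L ⊆ x for some p ∈ P then                  {x is negative}
 4:       (y, ℓ) = SEARCH(p, x);  add ℓ to L
 5:    else                                              {x is positive}
 6:       if MQ(p↓x) = 1 for some p ∈ P then p = p↓x, for the first such p
 7:       else append a new entry p = x to P, with N_p = ∅
 8:       for i = 1, …, m do
 9:          q = p↓(t_i ∪ N_p)
10:          if MQ(q) = 1 then p = q
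11:          else (p, ℓ) = SEARCH(p, q);  add ℓ to N_p
```

We call an execution of Lines 6–11 a *visit* to the entry $p$ selected or created there.

### 3.2. An example run

We use the formulas of Section 5.2 of GST:

$$\varphi=x_1x_4x_6\vee x_2x_3x_6,\qquad f=x_2x_4\bar x_5\vee x_1x_2x_3.$$

One possible run is shown below. Each row gives the state after the counterexample has been processed.

| Counterexample | Label | $P$ | Hypothesis |
|---|---|---|---|
| 111100 | 1 | 110100 | $x_1x_2x_4$ |
| 110110 | 0 | 110100 | $x_1x_2x_4\bar x_5$ |
| 011101 | 1 | 010100 | $x_2x_4\bar x_5$ |
| 111111 | 1 | 010100, 111011 | $x_2x_4\bar x_5\vee x_1x_2x_3x_6$ |
| 111000 | 1 | 010100, 111010 | $x_2x_4\bar x_5\vee x_1x_2x_3$ |

In the second row $P$ is unchanged, and $\bar x_5$ joins $L$.

### 3.3. Correctness and query complexity

**Lemma 2.** *The following hold throughout the run.*

(a) *$L\subseteq L^*$, and every negative counterexample enlarges $L$.*

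(b) *Every entry $p$ is positive, and $p\cap L^*$ never gains an element.*

(c) *No target term is satisfied by two entries of $P$.*

**Proof:** (a) By Lemma 1, the literal found in Line 4 belongs to a target term and to $p\setminus x$. Since $p\cap L\subseteq x$, it is not yet in $L$.

(b) Only positive instances are assigned to $p$. Every change flips literals of $L$, and their negations are outside $L^*$.

(c) When $x$ is appended, $p{\downarrow}x$ is negative for every earlier entry $p$. By (2), no target term is satisfied by both $p$ and $x$. By (b), neither entry ever comes to satisfy a new target term. □

**Lemma 3.** *Suppose that after some iteration of the **while** loop, an entry $p$ satisfies $T_j$. Then $p$ has so far been visited at most $|t_j\triangle T_j|+r+1$ times.*

**Proof:** By Lemma 2(b), $p$ has satisfied $T_j$ since its creation. By Lemma 1, therefore, $N_p\subseteq T_j$ throughout.

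Consider the pass $i=j$ of a visit to $p$. If it executes Line 11, the literal found lies in $p\setminus q$, and so outside $t_j\cup N_p$. Thus $N_p$ gains a new element of $T_j\setminus t_j$. This can happen at most $|T_j\setminus t_j|$ times. So by visit number $|T_j\setminus t_j|+1$, if there are that many visits, the pass $i=j$ sets $p=q$ in Line 10.

At that moment $p\cap L\subseteq t_j\cup T_j$. Since $|L^*\setminus L|\le r$, it follows that

$$|(p\cap L^*)\setminus T_j|\le|t_j\setminus T_j|+r.$$

The left side never increases. Every later visit decreases it: the counterexample $x$ does not contain $p\cap L$, so Line 6 flips a literal of $p\cap L$, while $p$ continues to contain $T_j$. Hence there are at most $|t_j\setminus T_j|+r$ later visits. □

**Theorem 4.** *In the general model with the sign restriction, $m$-term unate DNF over $n$ variables can be revised with $O(me)$ proper equivalence queries and $O(m^2e\log n)$ membership queries, in time $O(m^2en\log n)$, without knowledge of the revision distance $e$. If the initial and target formulas are monotone, then so is every hypothesis.*

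**Proof:** By Lemma 2, at any time the entries of $P$ satisfy distinct target terms. So each hypothesis has at most $m$ terms, with all literals in $L^*$. It is therefore proper, and it is monotone in the monotone case.

By Lemma 2(a), there are at most $r$ negative counterexamples. Each positive counterexample causes one visit. Summing the bound of Lemma 3 over the entries and using (1), there are at most $e+m(r+1)$ visits. Since $r\le e$, the algorithm receives "Yes!" after $O(me)$ iterations. Each iteration makes at most $m(2+\lceil\log n\rceil)$ membership queries and takes time $O(mn\log n)$. □

For monotone formulas this gives Theorem 11 of GST, with $m^2$ in place of $m^3$. For $m=2$ it gives their Theorem 24, with $e$ in place of $e^2$.

### 3.4. Deletions-only case

For completeness we also derive the deletions-only bounds of GST (their Theorems 12 and 3). Part (b) follows their algorithm.

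**Proposition 5.** *In the deletions-only model, a monotone $m$-term DNF can be revised*

(a) *with at most $m+e$ counterexamples and $2m(m+e)$ membership queries;*

(b) *with $O(ke\log n)$ queries, if every term has at most $k$ variables.*

**Proof:** Here $T_j\subseteq t_j$ for all $j\in J$, so $r=0$ and $L=L^*$.

(a) Run REVISE without Line 11. If $p$ satisfies $T_j$, then by (2) the pass $i=j$ always finds $q$ positive. So Lemmas 2 and 3 still apply, and they allow at most $m+e$ counterexamples, each costing at most $2m$ membership queries. That pass also ensures $p\cap L\subseteq t_j$. Distinct entries have distinct $j$, so the hypotheses are proper.

(b) Start with $h=\varphi$. On a negative counterexample, delete the terms that it satisfies. On a positive counterexample $p$, put $N=\emptyset$. While $p{\downarrow}N$ is negative, set $(p,\ell)=\text{SEARCH}(p,p{\downarrow}N)$ and add $\ell$ to $N$. The set $N$ grows with each search and lies in every target term satisfied by $p$. So the loop ends after at most $k$ searches, and by (2) it ends with $N=T_j$ for some $j$. Delete the terms of $h$ that contain $N$, and insert $N$. Since $t_j$ is absent once $T_j$ is inserted, $h$ stays proper.

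A term of $h$ that implies $f$ is only ever replaced by a subset that also implies $f$. Hence each positive counterexample yields a new $j\in J$ with $T_j\ne t_j$. Each negative counterexample deletes some $t_j$ with $j\notin J$. By (1), there are at most $e$ counterexamples. □

## 4. Revising by counting

Theorems 11 and 24 of GST are stated as bounds on queries alone. In that form they also follow from a halving argument, which we give here without using Section 3. It needs no sign restriction, but it does not give polynomial running time. Put $c=(m+2)^2$.

**Lemma 6.** *Let $V$ be a family of unate DNFs with at most $m$ terms each. Suppose that on every set of at most $c$ instances, the function $g$ agrees with some member of $V$. Then $g$ has a unate DNF with at most $m$ terms, each of whose literals occurs in a member of $V$.*

**Proof:** Call a literal *essential* if flipping it in some instance that contains it changes $g$ from 1 to 0. Two instances witness this, and every DNF that agrees with $g$ on them contains the literal. So any one or two essential literals occur in a common member of $V$. In particular, no two are complementary.

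After renaming literals, $g$ is therefore monotone. It has a DNF with one term for each minimal true point, and all literals of this DNF are essential.

Suppose there were $m+1$ minimal true points. Then $g$ is 0 on their pairwise meets (coordinatewise ANDs). Some member of $V$ agrees with $g$ on these points and meets, which number at most $c$. One of its terms is satisfied by two of the $m+1$ points. That term is also satisfied by their meet, since the meet contains every literal common to the two points. This is a contradiction. □

**Theorem 7.** *In the general model, an $m$-term unate DNF can be revised to any unate DNF at revision distance $e$ with $O(m^2e\log(mn))$ queries. Every hypothesis is a unate DNF with at most $m$ terms. If targets are required to be monotone, or to obey the sign restriction, then the hypotheses meet the same requirement.*

**Proof:** For $d=1,2,4,\dots$, let $V$ be the set of permitted target formulas within $d$ edits of $\varphi$. Then $|V|\le(2mn+m+1)^d$. While $V$ is nonempty, make one of the following queries and discard the members of $V$ that contradict the answer.

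- If some instance receives each of the two labels from at least $|V|/c$ members, ask a membership query on it.
- Otherwise, let $g$ be the majority vote of $V$. On each instance fewer than $|V|/c$ members disagree with $g$, so on any $c$ instances some member agrees with $g$. Ask an equivalence query on the DNF given by Lemma 6.

Every answer other than "Yes!" discards at least a $1/c$ fraction of $V$. So each value of $d$ costs $O(cd\log(mn))$ queries. Once $d\ge e$, the target is in $V$ and is never discarded, so the run ends. The values of $d$ used sum to less than $4e$. The claims about the hypotheses follow from Lemma 6. □

Since $\log(mn)\le m\log n$, this again gives the query bounds of both theorems.

## 5. Further results and open problems

GST ask whether their unate result extends to more than two terms, and whether the sign restriction can be removed. Theorem 4 answers the first question. Theorem 7 answers the second as far as query complexity is concerned.

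One more line improves the bound of Theorem 4 to $O(m(m+e)\log n)$ queries. After Line 4, try flipping the new literal $\ell$ in each entry that contains it, and keep the change if the result is positive. If $\ell$ remains in an entry $p$, it lies in every target term that $p$ satisfies. The inclusion $p\cap L\subseteq t_j\cup T_j$ in the proof of Lemma 3 then persists once it holds, so $r$ drops out of that lemma. This leaves at most $m+2e$ counterexamples, each costing $O(m\log n)$ queries.

We do not know the optimal dependence on $m$. Nor do we know whether the same query bound can be reached in polynomial time without the sign restriction.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning, 9*, 147–164.

Arias, M., Feigelson, A., Khardon, R., & Servedio, R. A. (2006). Polynomial certificates for propositional classes. *Information and Computation, 204*, 816–834.

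Blum, A., Hellerstein, L., & Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *J. Comput. Syst. Sci., 50*, 32–40.

Goldsmith, J., & Sloan, R. H. (2005). New Horn revision algorithms. *Journal of Machine Learning Research, 6*, 1919–1938.

Goldsmith, J., Sloan, R. H., Szörényi, B., & Turán, G. (2004). Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence, 156*, 139–176.

Goldsmith, J., Sloan, R. H., & Turán, G. (2002). Theory revision with queries: DNF formulas. *Machine Learning, 47*, 257–295.

Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *Proc. 8th Annu. Conf. on Comput. Learning Theory* (pp. 108–117).

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *J. ACM, 43*, 840–862.

Szörényi, B. (2007). *Learnability and characterization results for classes of Boolean functions*. Ph.D. dissertation, University of Szeged.
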